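# SNUG: Optimal Sample Complexity within the Memory of the Answer in Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the sample complexity of non-convex learning from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$, but existing methods pay for it by storing at least one vector next to the model. We count every bit that a node keeps, including the model and the mini-batch accumulators, and ask how much of this payment is necessary. Let $N=\Delta L/\epsilon^2$ and $q=\sigma/\epsilon$. Merely writing down an $\epsilon$-stationary point in dimension $p$ takes $p\log_2N-O(p)$ bits. We propose a **s**napshot-free **n**ested **u**ncomputing **g**radient (SNUG) algorithm that, in high dimension, uses $p(\log_2N+\log_2\log_2\log_2N+O(1))$ bits per node in total. For small $\epsilon$, it attains the optimal sample complexity $O(\Delta L\sigma\epsilon^{-3})$, with no logarithmic factor, in $\tilde O(D\Delta L\epsilon^{-2})$ rounds on any network of diameter $D$. We also prove a memory–sample lower bound for all streaming algorithms. On a fixed network with $q\ge N^{1/10}$, these results determine the minimax sample complexity with $b$ bits per parameter, outside a window of triple-logarithmic width in $b$. Below the window the problem is unsolvable, and above it the complexity is $\Theta(Nq+q^2+q^2\log(q)/b)$.

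## 1 Introduction

In decentralized learning, a network of machines trains a common model while each machine keeps its own data and talks only to its neighbors. The machines are often small and the models are often large. An algorithm must therefore be judged by what it stores, as well as by the samples it evaluates and the messages it sends.

Zhang, Liu, Zhu, and Bentley [1] described sample, communication, and memory complexities as three conflicting costs. Their GT-STORM algorithm merges a gradient tracker and a variance-reduced estimator into one vector. It thereby reaches an $\tilde O(\epsilon^{-3})$ sample complexity with one auxiliary vector per node instead of two. Later work has attained the optimal sample complexity with near-optimal communication [9], again by keeping auxiliary vectors.

Counting vectors, however, hides their precision. A variance-reduced estimator must retain information for many iterations, so its rounding errors accumulate. The standard analyses therefore need $\Omega(\log(1/\epsilon))$ bits for each of its coordinates, which is a constant fraction of the size of the model. Large mini-batches need long accumulators too. The only storage that is plainly unavoidable is the space for the final answer. This suggests the following question: *Can a node reach the optimal sample complexity when its entire memory is barely large enough to write down the answer?*

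We show that it can for all small $\epsilon$, and we identify the regime in which memory and samples do conflict. Let $\Delta$ be the initial optimality gap, $L$ the average smoothness constant, and $\sigma^2$ the gradient variance. Set
$$N=\Delta L/\epsilon^2,\qquad q=\sigma/\epsilon .$$
Logarithms are to base two unless indicated. We obtain three results.

- **An algorithm.** SNUG uses $\log N+\log\log\log N+O(1)$ bits per parameter in total, whereas $\log N-O(1)$ bits are necessary even with unlimited samples. As $\epsilon\to0$, it needs $O(Nq)$ samples, which is optimal, and $\tilde O(DN)$ rounds. It sees each sample once and assumes no bound on gradients or data heterogeneity. A constant number of extra bits per parameter already gives $O(\epsilon^{-3-\delta})$ samples for any fixed $\delta>0$.

- **A lower bound.** Every streaming algorithm on $m$ nodes with $b$ bits per parameter needs $\Omega(q^2\log(q)/(mb))$ samples. Its updates may be arbitrary and its communication unlimited.

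- **A tight trade-off.** For fixed $m$ and $q\ge N^{1/10}$, the minimax sample complexity is $\Theta(Nq+q^2+q^2\log(q)/b)$ once $b\ge\log N+\log\log\log N+O(1)$. Thus near-minimal memory costs more than a constant factor in samples only when $q$ is superpolynomial in $N$.

Section 2 defines the model and reviews earlier work. Section 3 presents SNUG, the theorems, and the supporting lemmas. Section 4 concludes, and the appendix contains the proofs.

## 2 Preliminaries and Related Work

Section 2.1 states the problem and defines the three complexities for machines with finite memory. Section 2.2 compares our results with the literature and credits the techniques we use.

### 2.1 Network Consensus Optimization with Finite Memory

Consider a connected undirected network with $m\ge1$ nodes and diameter $D$. Starting from a known point $\mathbf x^0$, the nodes seek a stationary point of
$$f(\mathbf x)=\frac1m\sum_{i=1}^m f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(\mathbf x;\zeta),\qquad \mathbf x\in\mathbb R^p,$$
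where only node $i$ can sample from $\mathcal D_i$. We require outputs $\hat{\mathbf x}_i$ with
$$\frac1m\sum_{i=1}^m\mathbb E\|\nabla f(\hat{\mathbf x}_i)\|\le\epsilon. \tag{1}$$
SNUG outputs the same point at all nodes. Hence, run at accuracy $\epsilon/10$, it meets the gradient-plus-consensus criterion of [1] with probability at least $0.9$.

**Definition 1 (Memory Complexity).** An algorithm uses $S$ bits if every node is a machine with at most $2^S$ states. It alternates between local phases and communication rounds.

- In a local phase, a node repeats the following until its state says to stop. It computes two points from its state, receives the stochastic gradients at these points for one fresh sample, and moves to a new state. The sample is then lost.
- In a round, each node sends its neighbors messages computed from its state, and moves to a new state depending on the messages received.

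Transitions may use fresh random coins. Each output is a function of the node's final state. All these maps are arbitrary and may depend on the network and on $p,\Delta,L,\sigma,\epsilon$.

**Definition 2 (Sample and Communication Complexities).** The sample complexity is the worst-case number of samples drawn by all nodes together. The communication complexity is the worst-case number of rounds.

Definition 1 is a stochastic network version of the model of Woodworth and Srebro [10]. It charges for everything that survives from one sample to the next. As in [10], it does not charge for evaluating the oracle or the transition maps.

From now on we replace $f_i(\mathbf x;\zeta)$ by $(L/\epsilon^2)f_i(\mathbf x^0+\epsilon\mathbf x/L;\zeta)$. Then
$$\mathbf x^0=\mathbf 0,\qquad L=\epsilon=1,\qquad\Delta=N,\qquad\sigma=q .$$
Vectors are stored on the lattices $\Lambda_h=(h/\sqrt p)\mathbb Z^p$. Rounding to $\Lambda_h$ moves a vector by at most $h/2$. A lattice vector of norm at most $r$, where $r\ge h$, takes $\log(r/h)+O(1)$ bits per coordinate.

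For example, gradient descent travels a distance $O(N)$ and needs $h\asymp1$, so it uses $\log N+O(1)$ bits per parameter. Now add a recursive estimator with momentum $\beta$ and batch size $B$, stochastically rounded to $\Lambda_h$. Its usual variance bound contains the terms $(1-\beta)q^2/B$ and $h^2/(1-\beta)$, and both must be $O(1)$. A budget of $O(Nq)$ samples over at least $N$ iterations then requires $1-\beta\lesssim1/q$ and $h\lesssim q^{-1/2}$. The estimator costs $\frac12\log q$ extra bits per parameter, or $\log q$ bits if $B=O(1)$. This calculation describes what the standard analyses need; it is not an impossibility result.

### 2.2 Related Work

**1) Centralized Variance Reduction:** SPIDER [2], SNVRG [3], and STORM [4] find stationary points with $\tilde O(\epsilon^{-3})$ samples, and SPIDER needs $O(Nq+q^2)$. We use the following matching result of Arjevani et al. [5, Theorem 3 and Section 5]. If $N$ exceeds an absolute constant and $p$ is large enough, then every randomized algorithm that queries each sample at two points needs
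$$\Omega(Nq+q^2) \tag{2}$$
samples to guarantee $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\epsilon$ under Assumption 1 below. Giving all nodes the same distribution transfers this bound to networks.

**2) Decentralized Variance Reduction:** D-GET [6], GT-STORM [1], and GT-HSGD [7] combine recursive estimators with gradient tracking. DEAREST [8] treats finite sums, and the recent D-NSS-VR [9] treats the streaming problem. The latter uses $\tilde O(N/\sqrt\chi)$ rounds for spectral gap $\chi$, which is near-optimal for linear-span methods on worst-case networks. Since $D=O(\log(2m)/\sqrt\chi)$ [24], SNUG matches this bound up to logarithms.

The table compares the methods as $\epsilon\to0$. The earlier papers work with real numbers, so their last column is the cost of one estimator as calculated above.

| Method | Samples | Rounds | Bits per parameter beyond $\log N$ |
|---|---|---|---|
| GT-STORM [1] | $\tilde O(m^{1/2}\epsilon^{-3})$ | $\tilde O(m^{-1/2}\epsilon^{-3})$ | $\log(1/\epsilon)$ |
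| GT-HSGD [7] | $O(\epsilon^{-3})$ | $O(m^{-1}\epsilon^{-3})$ | $\log(1/\epsilon)$ |
| D-NSS-VR [9] | $O(\epsilon^{-3})$ | $\tilde O(\chi^{-1/2}\epsilon^{-2})$ | $\frac12\log(1/\epsilon)$ |
| SNUG | $O(\epsilon^{-3})$ | $\tilde O(D\epsilon^{-2})$ | $\log\log\log(1/\epsilon)+O(1)$ |

**3) Optimization and Estimation with Few Bits:** Memory–query trade-offs are known for nonsmooth convex problems, where the issue is linear versus quadratic memory [10–12]. HALP [13] runs SVRG in low precision around a high-precision snapshot, and 8-bit optimizer states work well in practice [14]. To our knowledge, no earlier work attains the optimal non-convex sample complexity within $1+o(1)$ times the minimal memory.

Our first lower bound adapts the counting argument of [10]. The second adapts the multiscale information method of Braverman, Garg, and Woodruff for the coin problem [15], combined with a Fisher-information argument in the spirit of [23].

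SNUG uses several known ideas:

- nested snapshots [3], renewed according to path length as in [22];
- a single stored estimator, as in [1];
- erasing a quantity by computing it again [16];
- shifted rounding [17] and secure sketches [18];
- modular quantization with side information [19, 20];
- robust selection among independent estimates [21].

## 3 A Snapshot-Free Nested Uncomputing Gradient Algorithm

We describe the algorithm in Section 3.1, state the results in Section 3.2, and lay out their proofs in Section 3.3.

### 3.1 The SNUG Algorithm

Let $\mathbf a_0=\mathbf x$ be the current parameter, and let $\mathbf a_1,\dots,\mathbf a_K$ be increasingly old snapshots. Then $\nabla f(\mathbf x)=\sum_{j=0}^K\mathbf d_j$, where the *links* are
$$\mathbf d_j=\nabla f(\mathbf a_j)-\nabla f(\mathbf a_{j+1})\quad(j<K),\qquad\mathbf d_K=\nabla f(\mathbf a_K).$$
Low links are cheap to estimate, and high links change rarely. Stored directly, the snapshots and links would take $2K+1$ vectors. Four devices remove this cost.

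1. *Snapshots are leading digits.* Each snapshot is a coarse rounding of a recent parameter. It is recovered exactly from the current parameter and a short tag.

2. *Only the sum of the links is stored.* When a link expires, we estimate it again from fresh samples. A short tag turns the new estimate into exactly the lattice vector added earlier, which we subtract. Rounding errors thus accumulate over the $K+1$ levels, but not over time.

3. *The parameter and the estimator share bits.* An estimator $\mathbf v$ of norm $\lambda$ needs $\log\lambda$ more bits per coordinate. The step then also has length about $\lambda$, so the parameter can drop $\log\lambda$ bits.

4. *Accumulators borrow from the parameter.* Before an expensive link is renewed, we coarsen the parameter and discard the leading digits of $\mathbf v$. The freed space holds the accumulators. A cheap, rough gradient estimate restores the discarded digits afterwards.

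**Parameters.** Let $M$ be a large absolute constant that is a power of two. Let $k$ be the largest multiple of $15$ with $2^k\le\min\{N,q\}$, and set
$$Q=2^k,\qquad\mu=Q^{1/3},\qquad\rho=Q^{2/5},\qquad T=MQ\lceil N/Q\rceil .$$
Choose an integer $4\le K\le\lceil\log_{3/2}k\rceil$. For $0\le j\le K$, set
$$k_j=\lceil(2/3)^jk\rceil,\qquad s_j=2^{k_j},\qquad R_j=Q/s_j,\qquad M_j=Mk_j .$$
Thus $R_0=1$, $R_j$ divides $R_{j+1}$, and $\rho^2\le R_K\le Q/2$. Let $h$ be the largest power of two at most $1/(M(K+1))$. Let $h_j$ be the largest power of two at most $\max\{h,1/M_j\}$. Summing a geometric series gives
$$\sum_j1/k_j\le5,\qquad\sum_jh_j\le6/M,\qquad h_j\ge1/(2M_j),\qquad\Lambda_{h_j}\subseteq\Lambda_h. \tag{3}$$
The coarsening in device 4 is driven by the ramp
$$\omega(t)=(t\bmod\rho^2)+2\rho-\rho^2,$$
which is positive only just before multiples of $\rho^2$.

**Subroutines.** Section 3.3 provides an additive hash $\phi$ (Lemma 1), a repeatable rounding (Lemma 2), and a network-wide estimator for one block of coordinates (Lemma 3). We use them as follows.

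- To *renew* $\mathbf a_j$ at $\mathbf x'$, round $\mathbf x'$ by Lemma 2 with $g=M_j$ and $\delta=2M_j^4R_j/\sqrt p$. Keep only the tag.
- A *level-$j$ estimate* splits the coordinates into $\min\{p,M_j^2\}$ nearly equal blocks. It applies Lemma 3 to $\mathbf d_j$ one block at a time, with $g=M_j$ and accuracy $\tau_j=h_j/(4M_j^5)$.
- To *write* link $j$, make a level-$j$ estimate. Round each block by Lemma 2 with $g=M_j$ and $\delta=h_j/\sqrt p$. Keep its tag, add the hash of the zero-padded block to a register $w$, and discard the block. The rounded blocks form a vector $\mathbf u_j\in\Lambda_h$, which is never stored whole.
- To *erase* link $j$, make a new level-$j$ estimate of the same link. Pass each block and its tag to the recovery map of Lemma 2, and subtract the hash of the result from $w$. The recovered blocks form a vector $\tilde{\mathbf u}_j$.
- A *rough estimate* of $\nabla f(\mathbf x')$ applies Lemma 3 to the level-$0$ blocks with $g=M_0$ and $\tau=\mu/(4M_0)$. Each block is rounded to $\Lambda_{\mu/2}$ and kept.

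---

**Algorithm 1:** Snapshot-Free Nested Uncomputing Gradient Algorithm (SNUG).

**Initialization:**

1. One node draws $U$ uniformly from $\{0,\dots,T-1\}$ and broadcasts it. Set $t=0$, $\mathbf x=\mathbf x'=\mathbf 0$, and $J=K$. Let $\lambda$ be the least power of two that is at least $N$. Perform Step 3 and set $\mathbf v=\mathbf v'$.

**Main Loop:**

2. Let $\lambda$ be the least power of two that is at least $\max\{1,\|\mathbf v\|,\omega(t)\}$. If $t+\lambda>U$, output $\mathbf x$. Otherwise, let $\mathbf x'$ be the point of $\Lambda_{\lambda/M}$ nearest to $\mathbf x-\mathbf v$. Let $J$ be the largest $j$ such that $(t,t+\lambda]$ contains a multiple of $R_j$.

3. Call the iteration *fine* if $\lambda<\rho$ and *coarse* otherwise. Set $r=4\lambda$ if it is fine and $r=\mu$ if it is coarse. Let $\phi$ be a hash on $\Lambda_h$ that is injective on balls of radius $r$.

   a) If $J<K$, overwrite $\mathbf v$ by $w=\phi(\mathbf v)$ and erase links $0,\dots,J$. If $J=K$, discard $\mathbf v$ and set $w=0$.

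   b) Set $\mathbf a_0=\mathbf x'$, renew $\mathbf a_1,\dots,\mathbf a_J$ at $\mathbf x'$, and write links $0,\dots,J$.

   c) Let $\mathbf y=\mathbf 0$ in a fine iteration, and let $\mathbf y$ be a rough estimate of $\nabla f(\mathbf x')$ in a coarse one. Overwrite $(w,\mathbf y)$ by the point $\mathbf v'\in\Lambda_h$ with $\|\mathbf v'-\mathbf y\|\le r$ and $\phi(\mathbf v')=w$. Abort and output $\mathbf 0$ if the partly assembled $\mathbf y$ exceeds norm $5\lambda$, if no such $\mathbf v'$ exists, or if $\|\mathbf v'\|>4\lambda$.

4. Set $(t,\mathbf x,\mathbf v)\leftarrow(t+\lambda,\mathbf x',\mathbf v')$ and return to Step 2.

---

All nodes hold the same variables, apart from their local accumulators. After $U$ is broadcast, they communicate only inside Lemma 3, where each message is a single hash value.

### 3.2 Main Theoretical Results

We keep the first three assumptions of [1] and drop its bounded-gradient assumption.

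**Assumption 1.** The stochastic gradients are unbiased, and the following hold for all $i,\mathbf x,\mathbf y$.

(a) *Bounded gap:* $f(\mathbf x^0)-\inf f\le\Delta$.

(b) *Average smoothness:* $\mathbb E\|\nabla f_i(\mathbf x;\zeta)-\nabla f_i(\mathbf y;\zeta)\|^2\le L^2\|\mathbf x-\mathbf y\|^2$.

(c) *Bounded variance:* $\mathbb E\|\nabla f_i(\mathbf x;\zeta)-\nabla f_i(\mathbf x)\|^2\le\sigma^2$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds, $N\ge C_0$, and $q\ge\max\{m^2,N^{1/10}\}$. Let $K\ge4$, and run Algorithm 1 with $K$ reduced to $\lceil\log_{3/2}k\rceil$ if necessary. Then all nodes output the same point, and (1) holds. On every run, the algorithm uses*
$$p\big(\log N+\log K+O(1)\big)+O(\log^3q)\quad\text{bits per node},$$
$$O\Big(N^{2(2/3)^K}\Big(Nq+\frac{q^2\log q}{\log N}\Big)\Big)\quad\text{samples},\qquad O(DN\log^3q)\quad\text{rounds}.$$

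For a fixed network and fixed $\Delta,L,\sigma>0$, the conditions on $N$ and $q$ hold for all small $\epsilon$. The next theorem shows that the terms $p\log N$ and $q^2\log q/\log N$ are both necessary.

**Theorem 2.** *Let $N\ge2$ and $q\ge16$. If an algorithm with $S$ bits per node and $n$ samples guarantees (1) under Assumption 1, then*
$$S\ge p\log N-3p-1\qquad\text{and}\qquad n\ge\frac{p\,q^2\log q}{288\,mS}.$$

Combining the two theorems with (2) answers our question.

**Corollary 3.**

(a) *Fix the network and $\Delta,L,\sigma>0$, and let $\epsilon\to0$ with $p\ge\log^3q$. Then SNUG attains the optimal $O(\Delta L\sigma\epsilon^{-3})$ sample complexity with $(1+o(1))\,p\log N$ bits per node, and the leading constant $1$ cannot be improved. For each fixed $\delta>0$, it attains $O(\epsilon^{-3-\delta})$ samples with $p\log N+O_\delta(p)$ bits.*

(b) *Under the conditions of Theorem 1, let $p$ be sufficiently large and allow $bp$ bits per node. If $b<\log N-4$, no algorithm guarantees (1). If $b\ge\log N+\log\log\log N+C$, for an absolute constant $C$, the minimax sample complexity is*
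$$\Theta\Big(\frac{\Delta L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big(1+\frac{\log(\sigma/\epsilon)}{b}\Big)\Big),$$
*with constants depending only on $m$.*

### 3.3 Proofs of the Theoretical Results

We state the lemmas here and prove them in the appendix. The first three supply the subroutines. Lemmas 3–7 assume the conditions of Theorem 1.

**Lemma 1 (Counting and Hashing).** *Let $\Lambda=(\eta/\sqrt\ell)\mathbb Z^\ell$ and $r\ge\eta>0$.*

(a) *A ball of radius $r$ contains at most $(8r/\eta)^\ell$ points of $\Lambda$.*

(b) *If a bounded symmetric convex set contains $n$ points of $\Lambda$, there is an additive map $\phi:\Lambda\to\mathbb Z_P$, with $P\le2n$, that vanishes on none of them except $\mathbf 0$.*

*In particular, some additive hash with $\ell\log(r/\eta)+O(\ell)$ bits is injective on every ball of radius $r$.*

**Lemma 2 (Repeatable Rounding).** *Let $\delta>0$ and let $g\ge4$ be an integer. Every $\mathbf z\in\mathbb R^\ell$ has a rounding $\mathbf u\in\delta\mathbb Z^\ell$ with $\|\mathbf u-\mathbf z\|\le\delta\sqrt\ell$, and a tag of $O(\ell/g+\log g)$ bits. From the tag and any $\mathbf z'$, a recovery map returns $\tilde{\mathbf u}\in\delta\mathbb Z^\ell$ with $\|\tilde{\mathbf u}-\mathbf z'\|\le2\delta\sqrt\ell$. If $\|\mathbf z'-\mathbf z\|\le\delta\sqrt\ell/g^4$, then $\tilde{\mathbf u}=\mathbf u$.*

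**Lemma 3 (Block Estimation).** *Let all nodes know $\mathbf a$ and $\mathbf a'$. Let either $\mathbf d=\nabla f(\mathbf a)-\nabla f(\mathbf a')$ and $V=\|\mathbf a-\mathbf a'\|^2$, or $\mathbf d=\nabla f(\mathbf a)$ and $V=q^2$. Suppose that $\|\mathbf d\|\le Q^{12}$ and $V\le q^4$. Given a block $B$, an accuracy $\tau\in[1/Q,Q]$, and an integer $1\le g\le Q$, the nodes can compute a common $\hat{\mathbf d}_B$ with*
$$\Pr\big(\|\hat{\mathbf d}_B-\mathbf d_B\|>u\tau\big)\le(2u)^{-2g}\qquad\text{for all }u\ge1 .$$
*They perform at most $2g\kappa$ network-wide sums, where $\kappa=\lceil(\log q)/k\rceil$. Each sum takes $O(m+V/\tau^2)$ samples and at most $2D$ rounds. The workspace is at most $C_1(g|B|k+\log q)$ bits, where the absolute constant $C_1$ does not depend on $M$.*

We fix $M\ge\max\{2^{12},15C_1\}$ and then take $C_0$ large. This makes $Q$ large in terms of $M$, and gives $MN\le T\le2MN$ and $T\le Q^{11}$.

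To separate optimization from storage, we define an *ideal run*. It makes the same estimates as Algorithm 1 but never hashes $\mathbf v$ or aborts. Instead, it sets
$$\mathbf v'=\mathbf v-\sum_{j\le J}\tilde{\mathbf u}_j+\sum_{j\le J}\mathbf u_j\quad(J<K),\qquad\mathbf v'=\sum_{j\le K}\mathbf u_j\quad(J=K). \tag{4}$$
It ignores $U$ and stops at the first state with $t+\lambda\ge T$. Write $(t_n,\mathbf x_n,\mathbf v_n,\lambda_n)$ for its states and $\mathbf e_n=\mathbf v_n-\nabla f(\mathbf x_n)$ for its errors. Its output is the point $\mathbf x_n$ with $t_n\le U<t_n+\lambda_n$.

**Lemma 4 (Geometry of the Iterates).** *Parts (a) and (b) hold on every actual or ideal run, and part (c) holds on every ideal run.*

(a) *We have $\|\mathbf x'-\mathbf x\|\le2\lambda$ and $\|\mathbf x\|\le2T$. Every snapshot in use is recovered exactly from its tag and either $\mathbf x$ or $\mathbf x'$. Moreover, $\|\mathbf a_j-\mathbf a_{j+1}\|\le6M_j^4R_{j+1}$, and every call to Lemma 3 meets its hypotheses.*

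(b) *In a fine iteration, $J<K$ and $k_j>k/5$ for all $j\le J$.*

(c) $\sum_n\lambda_n^2\le9T+4\sum_n\|\mathbf v_n\|^2$.

Erasures occasionally fail. The next lemma shows that failures leave only small residues, and that hashing loses nothing with high probability.

**Lemma 5 (Estimation Error).** *The ideal run satisfies $\mathbb E\sum_n\|\mathbf e_n\|^2\le T/M$. With probability at least $1-Q^{-13}$, Algorithm 1 has the same output as the ideal run.*

**Lemma 6 (Descent).** *The output $\hat{\mathbf x}$ of the ideal run satisfies $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le1/2$.*

**Lemma 7 (Memory).** *Algorithm 1 uses $p\log(N/h)+O(p+\log^3q)$ bits per node.*

The sample lower bound rests on one further lemma. To retain a long sum, a machine must hold information about its recent inputs at each of $\log n$ time scales.

**Lemma 8 (Sums in Finite Memory).** *Let $n\ge2$, and let $\mathbf z_1,\dots,\mathbf z_n$ be independent standard Gaussian vectors. Let $W_0$ be fixed, and let $W_t$ be a function of $W_{t-1}$, $\mathbf z_t$, and fresh coins that takes at most $2^S$ values. Then*
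$$\mathbb E\Big\|\mathbb E\Big[\sum_{t=1}^n\mathbf z_t\,\Big|\,W_n\Big]\Big\|^2\le\frac{9nS}{\log n}.$$

## 4 Conclusion

We showed that optimal variance reduction fits, up to a $1+o(1)$ factor, in the memory needed to record its own answer, while matching the best known round complexity up to logarithms. Memory and samples conflict only under very large noise, and we determined that trade-off up to constants on fixed networks.

Three questions remain. We do not know whether the $\log\log\log N$ term is necessary. We have not treated the nearly noiseless regime $q<N^{1/10}$. Finally, our results are information-theoretic: the hashes are chosen non-constructively, decoding is by exhaustive search, and the constants are large. We therefore report no experiments, and a computationally efficient version is open.

## A Proof of Main Results

### A.1 Proof for Lemma 1

The cubes of side $\eta/\sqrt\ell$ centered at the lattice points of the ball have disjoint interiors. They lie in a ball of radius $r+\eta/2\le3r/2$. The unit ball has volume at most $(2\pi e/\ell)^{\ell/2}$, so comparing volumes gives (a).

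For (b), identify $\Lambda$ with $\mathbb Z^\ell$ and choose a prime $P\in(n,2n]$. A nonzero lattice point $\mathbf z$ of the set is not divisible by $P$. Otherwise, the set would contain the $P$ lattice points $i\mathbf z/P$, $1\le i\le P$. Hence a uniformly random linear form modulo $P$ vanishes at $\mathbf z$ with probability $1/P$, and a union bound gives $\phi$. For the last claim, apply (b) to the ball of radius $2r$ about the origin. ∎

### A.2 Proof for Lemma 2

Rescale so that $\delta=1$. For $\theta\in\{0,1/g^2,\dots,1-1/g^2\}$, call coordinate $i$ *exposed* if $z_i+\theta$ is at distance less than $1/(2g^2)$ from $\mathbb Z$. Each coordinate is exposed for at most one $\theta$. Choose a $\theta$ with at most $\ell/g^2$ exposed coordinates, and set $\mathbf u=\lfloor\mathbf z+\theta\mathbf 1\rfloor$. Then $\|\mathbf u-\mathbf z\|\le\sqrt\ell$.

Let $\mathbf u'=\lfloor\mathbf z'+\theta\mathbf 1\rfloor$. Always $|u_i'-u_i|\le|z_i'-z_i|+1$. An unexposed coordinate can change only if $|z_i'-z_i|\ge1/(2g^2)$. If $\|\mathbf z'-\mathbf z\|\le\sqrt\ell/g^4$, then $\|\mathbf z'-\mathbf z\|_1\le\ell/g^4$, and so
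$$\|\mathbf u'-\mathbf u\|_1\le(1+2g^2)\|\mathbf z'-\mathbf z\|_1+\ell/g^2\le4\ell/g^2. \tag{5}$$

Take $\phi$ from Lemma 1(b) for the $\ell_1$-ball of radius $8\ell/g^2$, and let the tag be $(\theta,\phi(\mathbf u))$. With $a=\lfloor8\ell/g^2\rfloor$, this ball has at most $2^a\binom{\ell+a}{a}$ integer points. The tag therefore has $O(\ell\log(g)/g^2+\log g)$ bits.

The recovery map looks for an integer vector with the stored hash within $\ell_1$-distance $4\ell/g^2$ of $\mathbf u'$. There is at most one. The map returns it if it exists and lies within $2\sqrt\ell$ of $\mathbf z'$, and returns $\mathbf u'$ otherwise. By (5), it returns $\mathbf u$ whenever $\|\mathbf z'-\mathbf z\|\le\sqrt\ell/g^4$. ∎

### A.3 Proof for Lemma 3

Put $A=Q^{12}$, $\tau'=\tau/72$, and $n_0=1+\lfloor V/(m\tau'^2)\rfloor$. Split $B$ into $\min\{\kappa,|B|\}$ nearly equal parts. We build a *base estimate* by treating the parts in turn.

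1. Each node draws $n_0$ samples. For each sample, it restricts the gradient or gradient difference to the current part and rounds the coordinates to multiples of $\tau'/\sqrt{|B|}$. It adds the hash of the result to an accumulator. The hash is injective on balls of radius $3Amn_0$.
2. The accumulators are summed up a breadth-first tree, and the total is sent back down.
3. Each node decodes the total in the ball of radius $3Amn_0$ about the origin, divides by $mn_0$, rounds again, and appends the result.

If a decoding is impossible, or the assembled vector exceeds norm $2A$, the base estimate is set to $\mathbf 0$.

Let $\mathbf z$ be the vector that exact sums would give. The two roundings together move it by at most $\tau'$. The sampling variances of the parts add up to at most $V/(mn_0)\le\tau'^2$. Hence $\mathbb E\|\mathbf z-\mathbf d_B\|^2\le4\tau'^2$.

If $\|\mathbf z\|\le2A$, every decoding is correct by additivity, however large the local sums are, and the base estimate equals $\mathbf z$. Otherwise, $\|\mathbf z-\mathbf d_B\|\ge A$, while the base estimate has error at most $3A$. In both cases its error is at most $3\|\mathbf z-\mathbf d_B\|$. Its mean squared error is thus at most $(\tau/12)^2$.

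Compute $2g-1$ independent base estimates. Return the one that is the center of the smallest ball containing $g$ of them. If at least $g$ estimates lie within $u\tau/3$ of $\mathbf d_B$, the chosen ball has radius at most $2u\tau/3$ and contains one of those estimates. The error is then at most $u\tau$. By Chebyshev's inequality and a union bound, the contrary has probability at most $4^g(16u^2)^{-g}=(2u)^{-2g}$.

By Lemma 1, each base estimate takes $O(|B|k)$ bits. A part has between $|B|/(2\kappa)$ and $|B|/\kappa+1$ coordinates, and $A,m,n_0,\kappa,1/\tau'$ are all $q^{O(1)}$. Hence the accumulator and counters take $O((|B|/\kappa+1)\log q)=O(|B|k+\log q)$ bits. None of these constants involves $M$. ∎

### A.4 Proof for Lemma 4

(a) We have $\|\mathbf x'-\mathbf x\|\le\|\mathbf v\|+\lambda/(2M)\le2\lambda$. The parameter therefore moves at most twice as far as the clock $t$ advances. The clock stays below $T$, so $\|\mathbf x\|\le2T$.

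Between two renewals of $\mathbf a_j$, the clock stays in one interval $[iR_j,(i+1)R_j)$. The parameter thus stays within $2R_j$ of the point at which $\mathbf a_j$ was renewed, and $2R_j$ is the recovery radius in Lemma 2. Expiring snapshots are recovered from $\mathbf x$, and all others from $\mathbf x'$.

Each snapshot lies within $2M_j^4R_j+2R_j\le3M_j^4R_j$ of the corresponding parameter. Since $M_{j+1}\le M_j$ and $R_j\le R_{j+1}$, this gives $\|\mathbf a_j-\mathbf a_{j+1}\|\le6M_j^4R_{j+1}\le Q^2$.

The function $f$ is $1$-smooth, so $\|\nabla f(\mathbf 0)\|\le\sqrt{2N}$. Hence $\|\nabla f\|\le3T$ at all iterates, and $\|\nabla f(\mathbf a_K)\|\le3T+Q^2\le Q^{12}$. Finally, $\tau_j\ge1/(8M_j^6)\ge1/Q$ by (3), and the rough accuracy $\mu/(4M_0)$ lies in $[1/Q,Q]$.

(b) Suppose that $R_J\ge\rho^2$. Then $(t,t+\lambda]$ contains a multiple of $\rho^2$, so
$$\lambda\ge\rho^2-(t\bmod\rho^2)=2\rho-\omega(t)\ge2\rho-\lambda .$$
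Hence the iteration is coarse. A fine iteration therefore has $R_J<\rho^2\le R_K$, which gives both claims.

(c) Consider the states with $\omega(t_n)>\max\{1,\|\mathbf v_n\|\}$. They lie in the last $2\rho$ ticks of a period of length $\rho^2$ and have $\lambda_n\le2\rho$. Within one period their values $\lambda_n$ sum to at most $4\rho$, so their squares sum to at most $8\rho^2$. The $T/\rho^2$ periods contribute at most $8T$. Every other state has $\lambda_n^2\le1+4\|\mathbf v_n\|^2$, and there are at most $T$ states. ∎

### A.5 Proof for Lemma 5

*One estimate.* For a level-$j$ estimate, let $Z$ be its largest block error divided by $\tau_j$, and let $X=Z\,\mathbf 1\{Z>1\}$. Conditionally on the past, Lemma 3 gives, for $u\ge1$,
$$\Pr(Z>u)\le M_j^2(2u)^{-2M_j}\le(2u)^{-M_j}. \tag{6}$$
Integrating this tail gives $\mathbb EX^2\le2\cdot2^{-M_j}=2s_j^{-M}$.

The whole estimate has error at most $M_j\tau_jZ\le h_j(1+X)$. Let $X$ and $X'$ belong to the estimates that write and erase the same link. Lemma 2 gives
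$$\|\mathbf u_j-\mathbf d_j\|\le h_j(2+X),\qquad\|\tilde{\mathbf u}_j-\mathbf d_j\|\le h_j(3+X'). \tag{7}$$
Every block has $|B|\ge p/(2M_j^2)$, so $2\tau_j\le h_j\sqrt{|B|/p}\,/M_j^4$. Thus $X=X'=0$ implies $\tilde{\mathbf u}_j=\mathbf u_j$. Otherwise, $X+X'>1$. In either case, the residue left by the erasure satisfies
$$\|\mathbf u_j-\tilde{\mathbf u}_j\|\le6h_j(X+X'). \tag{8}$$

*One epoch.* An epoch consists of the states whose clock lies in an interval $[iR_K,(i+1)R_K)$, together with the estimates that produce those states. A nonempty epoch begins with an iteration in which $J=K$, and that iteration clears all earlier residues. An epoch contains at most $2R_K/R_j\le s_j$ level-$j$ estimates. Let $Y_j$ be the sum of their values $X$.

By (4), $\mathbf e_n$ is the sum of the errors of the current links and the residues left so far in its epoch. By (7) and (8), every state of the epoch satisfies
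$$\|\mathbf e_n\|\le\sum_jh_j(2+6Y_j). \tag{9}$$
List the level-$j$ estimates of the epoch in order, padding their values $X$ with zeros to length $s_j$. Minkowski's inequality gives $(\mathbb EY_j^2)^{1/2}\le\sqrt2\,s_j^{1-M/2}\le1$. By (3), the right side of (9) has $L^2$ norm at most $48/M$. There are $T/R_K$ epochs with at most $R_K$ states each. Therefore
$$\mathbb E\sum_n\|\mathbf e_n\|^2\le(48/M)^2T\le T/M .$$

*Agreement with Algorithm 1.* Let $\mathcal E$ be the event that, throughout the ideal run:

- $X=0$ for every estimate at a level with $k_j>k/5$;
- $X\le Q^{1/15}$ for every estimate at the other levels;
- every rough estimate has error at most $\mu/4$ before rounding.

The run makes at most $(2K+3)T\le Q^{12}$ estimates. By (6) and its analogue for rough estimates, each violates its condition with probability at most $Q^{-M/15}$. Hence $\Pr(\mathcal E)\ge1-Q^{-13}$.

On $\mathcal E$, either $Y_j=0$ or $s_j\le Q^{1/5}$, so $Y_j\le Q^{4/15}$. Thus (9) gives $\|\mathbf e_n\|\le\mu/4$ at every state. Also, consecutive states with errors $\mathbf e$ and $\mathbf e'$ satisfy
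$$\|\mathbf v'\|\le\|\mathbf v\|+\|\mathbf x'-\mathbf x\|+\|\mathbf e'-\mathbf e\|\le3\lambda+\|\mathbf e'-\mathbf e\| .$$

In a fine iteration, Lemma 4(b) shows that all estimates involved have $X=0$. The erasures are exact, and $\|\mathbf e'-\mathbf e\|\le4\sum_jh_j\le1$. Hence $\|\mathbf v'\|\le4\lambda=r$.

In a coarse iteration, $\|\mathbf e'-\mathbf e\|\le\mu/2\le\lambda$, so again $\|\mathbf v'\|\le4\lambda$. At initialization, this follows from $\|\mathbf v'\|\le\sqrt{2N}+\mu/4$. After rounding, $\|\mathbf y-\nabla f(\mathbf x')\|\le\mu/2$. Thus $\|\mathbf v'-\mathbf y\|\le\mu=r$ and $\|\mathbf y\|\le5\lambda$.

By additivity, the register holds the hash of the ideal $\mathbf v'$. Step 3(c) therefore returns that vector without aborting. By induction, the two runs have the same output on $\mathcal E$. ∎

### A.6 Proof for Lemma 6

Write $\mathbf x_{n+1}=\mathbf x_n-\mathbf v_n+\mathbf r_n$, where $\|\mathbf r_n\|\le\lambda_n/(2M)$. For the last state, define $\mathbf x_{n+1}$ by the same rounding rule. Smoothness and Young's inequality give
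$$\begin{aligned}f(\mathbf x_{n+1})-f(\mathbf x_n)&\le-\tfrac12\|\mathbf v_n\|^2+\tfrac12\|\mathbf r_n\|^2+\langle\mathbf e_n,\mathbf v_n-\mathbf r_n\rangle\\&\le-\tfrac14\|\mathbf v_n\|^2+\|\mathbf r_n\|^2+\tfrac32\|\mathbf e_n\|^2 .\end{aligned}$$
Summing and using Lemma 4(c), we obtain
$$\Big(\frac14-\frac1{M^2}\Big)\sum_n\|\mathbf v_n\|^2\le N+\frac{9T}{4M^2}+\frac32\sum_n\|\mathbf e_n\|^2 .$$
Since $N\le T/M$, Lemma 5 yields $\mathbb E\sum_n\|\mathbf v_n\|^2\le15T/M$. Consequently,
$$\mathbb E\sum_n\lambda_n^2\le10T,\qquad\mathbb E\sum_n\|\nabla f(\mathbf x_n)\|^2\le32T/M .$$
The variable $U$ is independent of the ideal run. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\frac1T\,\mathbb E\sum_n\lambda_n\|\nabla f(\mathbf x_n)\|\le\sqrt{320/M}\le\tfrac12 .\qquad∎$$

### A.7 Proof for Lemma 7

The abort rule enforces $\|\mathbf v'\|\le4\lambda$, and $\omega(t+\lambda)\le\omega(t)+\lambda\le2\lambda$. Hence $\lambda$ grows by a factor of at most four per iteration. The dyadic lattices are nested, so $\mathbf x$ and $\mathbf x'$ both lie in $\Lambda_{\lambda/(4M)}$. Also, $\lambda\le T$ in every executed iteration. Lemmas 1 and 4 give the following sizes, each up to $O(p)$ bits.

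| Variable | Bits |
|---|---|
| $\mathbf x$ together with $\mathbf x'-\mathbf x$ | $p\log(N/\lambda)$ |
| $\mathbf v$, $\mathbf v'$, or $w$ in a fine iteration | $p\log(\lambda/h)$ |
| $w$ in a coarse iteration | $p\log(\mu/h)$ |
| $\mathbf y$ in a coarse iteration | $p\log(\lambda/\mu)$ |

The bound for $\mathbf v$ and $\mathbf v'$ holds in coarse iterations too, and only one of $\mathbf v,w,\mathbf v'$ is held at a time. By Lemma 2 and (3), all tags take $\sum_jO(p/M_j+M_j^3)=O(p+\log^3q)$ bits. The counters take $O(\log q)$ bits.

A level-$j$ block has at most $p/M_j^2+1$ coordinates, so its workspace is
$$\frac{C_1pk}{Mk_j}+O(\log^2q). \tag{10}$$
In a fine iteration, $k_j>k/5$ by Lemma 4(b), and the first term of (10) is $O(p)$.

In a coarse iteration, that term is at most $pk/15=p\log(\rho/\mu)\le p\log(\lambda/\mu)$. The workspace therefore fits in the space reserved for $\mathbf y$, which is unused during Steps 3(a) and 3(b). The rough estimate itself uses level-$0$ blocks, for which the first term of (10) is $O(p)$.

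At every moment, the total is at most $p\log(N/h)+O(p+\log^3q)$. ∎

### A.8 Proof for Lemma 8

Extend the independent sequence $\mathbf z_t$ to all integers $t$. Set $W_t=W_0$ for $t<0$ and $W_t=W_n$ for $t>n$. Let $\Gamma$ denote the quantity to be bounded, and measure information in nats. For each power of two $a\le n$, define
$$\mathbf g_{t,a}=\sum_{s=t-2a+1}^{t-a}\mathbf z_s,\qquad\mathbf y_{t,a}=\mathbb E[\mathbf g_{t,a}\mid W_{t-2a},W_t],\qquad I_{t,a}=I(\mathbf g_{t,a};W_t\mid W_{t-2a}).$$

Given $W_{t-a}$, the state $W_t$ is independent of $(\mathbf g_{t,a},W_{t-2a})$. Therefore
$$I_{t,a}\le H(W_t\mid W_{t-2a})-H(W_t\mid W_{t-a}).$$
These bounds telescope over $a$, giving
$$\sum_aI_{t,a}\le S\ln2. \tag{11}$$

The vector $\mathbf g_{t,a}\sim\mathcal N(\mathbf 0,a\mathbf I)$ is independent of $W_{t-2a}$. Any law with mean $\mathbf y$ has relative entropy at least $\|\mathbf y\|^2/(2a)$ with respect to this Gaussian. This follows from the Donsker–Varadhan formula with the test function $\langle\mathbf y,\cdot\rangle/a$. Applying it to the conditional laws gives
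$$\mathbb E\|\mathbf y_{t,a}\|^2\le2aI_{t,a}. \tag{12}$$

Fix $a$ and a residue $c$ modulo $2a$. Let $\mathbf G_c$ be the sum of $\mathbf g_{t,a}$ over $t\in[1,3n]$ with $t\equiv c\pmod{2a}$. Let $\mathcal F_c$ be generated by all $W_t$ with $t\equiv c\pmod{2a}$; these include $W_n$. By the Markov property, $\mathbb E[\mathbf G_c\mid\mathcal F_c]$ is the corresponding sum of the vectors $\mathbf y_{t,a}$. These are martingale differences, since $\mathbb E[\mathbf y_{t,a}\mid W_s,\ s\le t-2a]=\mathbf 0$. Jensen's inequality and (12) yield
$$\mathbb E\|\mathbb E[\mathbf G_c\mid W_n]\|^2\le2a\sum_{\substack{1\le t\le3n\\t\equiv c\ (2a)}}I_{t,a}.$$

The sum $\mathbf G_c+\mathbf G_{c+a}$ contains each of $\mathbf z_1,\dots,\mathbf z_n$ exactly once. Its other terms have mean zero and are independent of $W_n$. Thus
$$\Gamma\le4a\sum_{\substack{1\le t\le3n\\t\equiv c\ (a)}}I_{t,a}.$$
Averaging over the residues modulo $a$ gives $\Gamma\le4\sum_{t=1}^{3n}I_{t,a}$. There are at least $\log n$ values of $a$. Summing over them and using (11), we obtain $\Gamma\log n\le12nS\ln2\le9nS$. ∎

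### A.9 Proof for Theorem 1

Every possible output has gradient norm at most $3T$. By Lemmas 5 and 6,
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\tfrac12+3TQ^{-13}\le1 .$$
The memory bound follows from Lemma 7, because $1/h=O(K)$.

There are at most $2T/R_j$ level-$j$ estimates and at most $T/\rho+1$ rough estimates. A level-$j$ estimate performs $O(\kappa M_j^3)$ network-wide sums, and a rough estimate performs $O(\kappa M_0^3)$. The total number of sums is $O(N\kappa k^3)=O(N\log^3q)$, which gives the round bound. The term $m$ in the cost of each sum contributes $O(mN\log^3q)=O(Nq)$ samples, since $m\le\sqrt q$.

It remains to add the terms $V/\tau^2$. Recall that $\tau_j\ge1/(8M_j^6)$.

*Levels $j<K$.* By Lemma 4(a), one estimate costs $O(\kappa M_j^{23}R_{j+1}^2)$. Since $s_{j+1}\ge(s_j/2)^{2/3}$, we have $R_{j+1}^2/R_j\le3Qs_j^{-1/3}$. Also, $M_j^{23}s_j^{-1/3}=O(1/k_j)$. By (3), these levels cost $O(\kappa NQ)$ in total.

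*Level $K$.* One estimate costs $O(\kappa M_K^{15}q^2)$. The total is $O(\kappa s_KM_K^{15}Nq^2/Q)=O(\kappa s_K^2Nq^2/Q)$.

*Rough estimates.* Each costs $O(\kappa M_0^5q^2/\mu^2)$. Since $\rho\mu^2=Q^{16/15}$, the total is $O(\kappa Nq^2/Q)$.

As $Q\le q$, the sample complexity is $O(s_K^2\kappa Nq^2/Q)$. We have $s_K\le2N^{(2/3)^K}$, and $s_K=2$ if $K$ was reduced. If $q\le N$, then $Q=\Theta(q)$ and $\kappa=O(1)$, so $\kappa Nq^2/Q=O(Nq)$. If $q>N$, then $Q=\Theta(N)$, so $\kappa Nq^2/Q=O(q^2\log q/\log N)$. ∎

### A.10 Proof for Theorem 2

*Memory.* Draw $\boldsymbol\theta$ uniformly from the ball of radius $N/4$. Give every node, without noise, the Huber function whose gradient is the projection of $\mathbf x-\boldsymbol\theta$ onto the ball of radius $4$. This function is $1$-smooth, and its gap is at most $4\|\boldsymbol\theta\|\le N$.

By (1), some node $i$ has $\mathbb E\min\{4,\|\hat{\mathbf x}_i-\boldsymbol\theta\|\}\le1$, where the expectation includes $\boldsymbol\theta$. Thus $\|\hat{\mathbf x}_i-\boldsymbol\theta\|\le2$ with probability at least $1/2$. The node has at most $2^S$ possible outputs. Comparing volumes gives $2^S(8/N)^p\ge1/2$, which is the first claim.

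*Samples.* For $\|\boldsymbol\theta\|\le2$, give every node
$$f_i(\mathbf x;\zeta)=\tfrac12\|\mathbf x-\zeta\|^2,\qquad\zeta=\boldsymbol\theta+(q/\sqrt p)\,\mathbf z,\qquad\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I).$$
Assumption 1 holds, and $\nabla f(\mathbf x)=\mathbf x-\boldsymbol\theta$.

Execute each local phase node by node. Let $W_t$ consist of all node states just after the $t$-th sample, together with the index of the node that drew it. If fewer than $n$ samples are drawn, use the terminal configuration for the remaining times. Then $W_t$ takes at most $(m+1)2^{mS}\le2^{2mS}$ values. For fixed $\boldsymbol\theta$, it satisfies the hypotheses of Lemma 8. The outputs depend only on $W_n$ and fresh coins.

Let $\hat{\boldsymbol\theta}$ be the projection of the average output onto the ball of radius $2$, and set $\boldsymbol\psi(\boldsymbol\theta)=\mathbb E_{\boldsymbol\theta}\hat{\boldsymbol\theta}$. This map is smooth, since it is a Gaussian average of a bounded function. By (1), $\|\boldsymbol\psi(\boldsymbol\theta)-\boldsymbol\theta\|\le1$ on the ball. The outward normal component of $\boldsymbol\psi$ is therefore at least $1$ on the boundary. The ball has surface-to-volume ratio $p/2$, so the divergence theorem gives a point $\boldsymbol\theta$ with $\operatorname{div}\boldsymbol\psi(\boldsymbol\theta)\ge p/2$.

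At this point, put $\Gamma=\mathbb E\|\mathbb E[\sum_t\mathbf z_t\mid W_n]\|^2$. Differentiating the Gaussian density gives
$$\frac p2\le\operatorname{div}\boldsymbol\psi(\boldsymbol\theta)=\frac{\sqrt p}{q}\,\mathbb E\Big\langle\hat{\boldsymbol\theta},\sum_{t=1}^n\mathbf z_t\Big\rangle\le\frac{2\sqrt{p\,\Gamma}}{q}.$$
Hence $\Gamma\ge pq^2/16$. Since $\Gamma\le np$, we get $n\ge q^2/16\ge q$. Lemma 8 now gives
$$\frac{pq^2}{16}\le\frac{18\,nmS}{\log q},$$
which is the second claim. ∎

### A.11 Proof for Corollary 3

Take $K=\lceil\log_{3/2}\log N\rceil$ in Theorem 1. Then $N^{2(2/3)^K}\le4$ and $\log K=\log\log\log N+O(1)$.

(a) For small $\epsilon$, we have $q\le N\le q^{10}$, so the sample complexity is $O(Nq)$. Theorem 2 and (2) give optimality. A fixed $K$ instead gives $O(\epsilon^{-3-4(2/3)^K})$ samples with $p\log N+O_K(p)$ bits.

(b) Impossibility and the sample lower bound follow from Theorem 2 and (2). For the upper bound, note that $N$ is only an upper bound on the normalized gap. We may therefore apply Theorem 1 with
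$$N'=\max\big\{N,\min\{q,2^{b/2}\}\big\}$$
and the corresponding $K$. Its conditions still hold. The memory is at most $bp$, by hypothesis if $N'=N$ and because $\log N'\le b/2$ otherwise. Moreover, $N'q\le Nq+q^2$ and $\log N'\ge\min\{\log q,b/2\}$. The sample complexity is therefore
$$O\Big(N'q+\frac{q^2\log q}{\log N'}\Big)=O\Big(Nq+q^2+\frac{q^2\log q}{b}\Big).\qquad∎$$
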